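# Optimal Stopping in Logarithmically Many Policy Evaluations, and Horizon-Free Heuristic Search for Stochastic Shortest Path Problems with an Action Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for stochastic shortest path problems compare the cost of a greedy policy with a lower bound. That lower bound is raised by backups, at a rate limited by the expected number of steps to the goal. We show that the best lower bound available from a traversal of the greedy policy is the value of an optimal stopping problem. We then show that optimal stopping on any finite Markov chain reduces to logarithmically many policy evaluations: $O(\log(2+\Delta/\epsilon))$ of them improve a consistent lower bound with error $\Delta$ to one with error $\epsilon$.

This gives a search algorithm for costs of either sign. Suppose the heuristic is consistent with error at most $\Delta$, and every state has one action that is better than the rest by at least $\gamma\ge\epsilon$. Run on all states, the algorithm finds and certifies an $\epsilon$-optimal policy with $O((1+\Delta/\gamma)\log(2+\Delta/\epsilon))$ evaluations, whatever the size and horizon of the problem. A randomized version takes nearly linear time per iteration, with polylogarithmic dependence on the horizon. We also give bounds for search from a start state and for problems with near ties.

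## Introduction

Heuristic search algorithms for stochastic shortest path (SSP) problems maintain a lower bound on the optimal cost-to-go function and improve it along a greedy policy (Barto, Bradtke, and Singh 1995; Hansen and Zilberstein 2001). They can stop when an upper bound on the cost of that policy is close to the lower bound. Hansen and Abdoulahi (2016) obtain such an upper bound, for any cost structure, from a steps-to-go function. They also find that a very simple algorithm, Focused Value Iteration (FVI), is competitive with more elaborate ones, and they ask how much other search strategies can add.

They note that a state may be backed up thousands of times before convergence. The reason is that a backup moves information by one step, so the lower bound rises at a rate set by the *horizon*, the expected number of steps to the goal. Policy evaluation looks over the whole horizon at once, but it gives an upper bound, and using it destroys admissibility. Nor does policy iteration avoid the horizon, which appears in its standard iteration bounds (Ye 2011; Scherrer 2016).

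In this paper we give an admissible counterpart of policy evaluation. It follows the greedy policy, with the option of stopping in any state and paying the current estimate for the *second-best* action there. We prove three things about this optimal stopping problem.

1. Its value is the best lower bound implied by the greedy actions and the current action values (Theorem 1).
2. Like any optimal stopping problem, it can be solved from a consistent lower bound with a number of policy evaluations logarithmic in the accuracy (Theorem 2). Hence discounted optimal stopping on an arbitrary sparse chain takes nearly linear time.
3. If the heuristic is consistent and the optimal actions win by a margin $\gamma$, each such update of all states reduces the error by $\gamma$, however long the horizon. Without a uniform margin, the expected number of steps is replaced by the expected number of *close calls* (Theorems 3 and 4).

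The second result is the main technical contribution. For a chain with $n$ states, the classical methods for optimal stopping solve up to about $n$ linear systems (Chandrasekaran 1970; Bokanowski, Maroso, and Zidani 2009). Interior point methods solve $\tilde O(\sqrt n)$ systems of a more general kind (Lee and Sidford 2014). The symmetric case, which corresponds to reversible chains, has a nearly linear time algorithm based on graph sparsification (Chen, Peng, and Wang 2021). We know of no earlier logarithmic reduction, and no earlier nearly linear time algorithm for general chains.

## Stochastic shortest path problem

Let $S$ be a finite set of non-goal states. An action $a$ in the finite set $A(i)$ has cost $g_i^a\in\mathbb R$ and leads to $j\in S$ with probability $P_{ij}^a$. The remaining probability goes to a goal, where all functions are zero. We write
$$Q_J(i,a)=g_i^a+\sum_{j\in S}P_{ij}^aJ(j),\qquad TJ(i)=\min_{a\in A(i)}Q_J(i,a).$$
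A stationary policy $\mu$ has cost vector $g_\mu$, substochastic transition matrix $P_\mu$, and cost-to-go function $J_\mu$. It is *proper* if it reaches a goal with probability 1. Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, $x^+=\max\{x,0\}$, and $\log^+x=\log_2\max\{x,1\}$.

We make the assumptions of Bertsekas and Tsitsiklis (1991): some policy is proper, and every improper policy has cost $+\infty$ from some state. They prove that the optimal cost $J^*$ is the unique solution of $J=TJ$, and that every policy greedy for $J^*$ is optimal and proper.

Given the first assumption, the second is equivalent to the following.

**(P)** Every recurrent class in $S$ of every policy has positive average cost.

To deduce (P), use the given policy on the class and a proper policy elsewhere. The converse is immediate.

A function $J$ is *consistent* if $J\le TJ$. Iterating this inequality along an optimal policy gives $J\le J^*$, so $TJ\le J^*$ as well. We assume that the initial heuristic $J_0$ is consistent. This is stronger than the admissibility assumed by Hansen and Abdoulahi (2016). For nonnegative costs, $J_0=0$ is consistent.

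By a *policy evaluation* we mean the solution of a nonsingular system $(I-P')x=b$, where $P'$ comes from the transition matrix of a policy by deleting states and multiplying rows by factors in $(0,1]$. Such a system evaluates the policy with an added chance of termination. We count exact arithmetic operations throughout.

## Error bounds

### Upper bounds from steps-to-go

Let $J$ be consistent, and let $\mu$ be greedy for $J$. If $\mu$ is proper and $N_\mu$ is its expected number of steps, the bounds of Bertsekas (2005) are
$$TJ\le J^*\le J_\mu\le TJ+(N_\mu-1)\,\|TJ-J\|.$$
Hansen and Abdoulahi (2015) bound $N_\mu$ cheaply when costs are positive. Hansen and Abdoulahi (2016) and Hansen (2017) do so for all costs. These results estimate $J_\mu$, which one policy evaluation computes exactly. We improve the other end of the interval.

### Lower bounds from optimal stopping

A *stopping problem* $(P,c,\psi)$ is an SSP problem with two choices in state $i$. We can continue, paying $c(i)\in\mathbb R$ and moving according to the substochastic matrix $P$. Or we can stop, paying $\psi(i)\in\mathbb R\cup\{+\infty\}$. The SSP assumptions say that each recurrent class of $P$ has positive average cost and contains a state where $\psi$ is finite. The optimal cost $V$ satisfies
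$$V=\min\{\psi,\;c+PV\}.$$
We call $L$ a *subsolution* if it is consistent for this problem, that is, if $L\le\psi$ and $L\le c+PL$.

Let $Z^*=\{i:V(i)=\psi(i)\}$. Stopping on $Z^*$ is greedy for $V$, so it is optimal and proper. Iterating along this policy gives a comparison principle:
$$L\le\psi\text{ on }Z^*\quad\text{and}\quad L\le c+PL\text{ off }Z^*\qquad\Longrightarrow\qquad L\le V.\tag{1}$$

Return to a general SSP problem, with $J$ consistent and $\mu$ greedy for $J$. Let $X\subseteq S$ contain all non-goal successors of its states under $\mu$. For example, $X$ can be the set visited by one traversal of FVI. For $i\in X$, let $\nu(i)$ be a best action other than $\mu(i)$, and put
$$\psi(i)=Q_J(i,\nu(i)),$$
with $\psi(i)=+\infty$ if there is no other action. Then $(P_\mu,g_\mu,\psi)$ is a stopping problem on $X$. Its recurrent classes have positive average cost by (P). Each of them contains a state with a second action, since otherwise no policy would be proper. Let $V$ be its optimal cost.

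**Theorem 1.** *In this setting:*

*(a) $TJ$ is a subsolution on $X$. If $L\ge J$ is any subsolution, then replacing $J$ by $L$ on $X$ preserves consistency. In particular, $TJ\le V\le J^*$ on $X$.*

*(b) There is an SSP problem in which $J$ is consistent, all values $Q_J(i,a)$ and the greedy actions on $X$ are unchanged, and the optimal cost equals $V$ on $X$. Thus no lower bound based on this information can exceed $V$.*

*Proof.* (a) We have $TJ\le\psi$, and $TJ=g_\mu+P_\mu J\le g_\mu+P_\mu TJ$. Let $J'\ge J$ be the function after the replacement. For $i\in X$, the subsolution property gives $J'(i)\le Q_{J'}(i,\mu(i))$. For every other state-action pair, $J'(i)\le Q_J(i,a)\le Q_{J'}(i,a)$. So $J'$ is consistent. Taking $L=V$ gives $V\le J^*$.

(b) Replace each action $a\ne\mu(i)$ at each $i\in X$ by a move to the goal of cost $Q_J(i,a)$. This preserves $Q_J$ and creates no recurrent class. A proper policy is obtained by using an optimal stopping rule on $X$ and an original proper policy outside $X$. On $X$, the new problem is the stopping problem. □

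Bertsekas and Yu (2012) and Yu and Bertsekas (2013) also put a stopping problem in the place of policy evaluation. Their stopping cost is the current state value, so one solve cannot lift a lower bound beyond a backup. Using the second-best value is the idea of recursive best-first search (Korf 1993), applied here to a policy with cycles.

## Computing the lower bound

Backups would solve the stopping problem no faster than the horizon allows. Algorithm 1 instead halves the error with a constant number of policy evaluations.

Each round first treats the residual at a state as a chance of terminating at a fixed price $M$. This keeps the cost of never stopping below $M$. The round then raises all stopping costs by $M$ and lowers them again in 48 steps. A state that comes close to its stopping cost is not moved onto it. It is lowered in parallel with it from then on, which prevents the errors of the 48 steps from accumulating. Scaling with reduced costs (Gabow 1985) and parametric stopping costs (Whittle 1980) are classical ingredients.

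**Algorithm 1: Stop$(P,c,\psi,L,\eta)$**

```
Input: stopping problem, subsolution L, tolerance η > 0
D ← η
loop                                   // one round, at scale D
    r ← c + PL − L;   s ← ψ − L        // both are nonnegative
    M ← 6D;   α ← D/8
    β(i) ← M / (M + r(i)) for all i
    solve W = β(r + PW)                // β acts componentwise
    for t = 1, ..., 48
        Z ← { i : W(i) > s(i) + M − tα }
        solve p = 1 on Z,  p = βPp off Z
        W ← W − αp
    L ← L + W⁺
    if max W > D then D ← 2D
    else if D ≤ 2η then return L, Z
    else D ← D/2
```

**Lemma 1.** *A round uses 49 policy evaluations, and the new $L$ is a subsolution. If $\max W\le D$, then stopping on $Z$ is proper and costs at most the new $L$ plus $D/2$.*

*Proof.* Subtracting $L$ turns the problem into $(P,r,s)$. The cost of every proper policy decreases by exactly $L$, and the average costs of recurrent classes do not change. So every recurrent class contains a state with $r>0$, where $\beta<1$. The matrix $\beta P$ is therefore transient, and all 49 systems are nonsingular.

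Let $W_0$ solve the first system. Since $\beta r=(1-\beta)M$, we have $0\le W_0\le M$. Let $Z_t,p_t,W_t$ be the values in step $t$, and let $\lambda_t=M-t\alpha$, so that $\lambda_{48}=0$. The vector $p_t$ is the probability of reaching $Z_t$ in the chain $\beta P$. Hence $0\le p_t\le1$ and $p_t\ge\beta Pp_t$, with equality off $Z_t$.

We claim that $W_t\le s+\lambda_t$. This holds for $t=0$. On $Z_t$, both sides decrease by $\alpha$ in step $t$. Off $Z_t$, we have $W_t\le W_{t-1}\le s+\lambda_t$. The definition of $Z_t$ also gives $W_t>s+\lambda_t-\alpha$ on $Z_t$, so $Z_t\subseteq Z_{t+1}$. At the end of the round we therefore have
$$W\le s,\qquad W>s-\alpha\ \text{ on }Z,\tag{2}$$
$$W\le\beta(r+PW),\qquad\text{with equality off }Z.\tag{3}$$

If $W(i)>0$, then (3) gives $W(i)\le(r+PW)(i)\le(r+PW^+)(i)$. Since $r,s\ge0$, it follows that $W^+$ is a subsolution of $(P,r,s)$. This proves the first claim.

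Now suppose $\max W\le D$, and put $U=\frac54(W+\alpha)$. By (2), $U\ge s\ge0$ on $Z$. Off $Z$, (3) gives $U\ge\beta PU$, so $U\ge0$ everywhere by transience. Off $Z$, the equality in (3) can be written $W-PW=r(1-W/M)$. Since $W\le M/5$ and $P$ is substochastic,
$$U-PU\ \ge\ \tfrac54\,r\,(1-W/M)\ \ge\ r\qquad\text{off }Z.$$
Thus, over any finite number of stages, stopping on $Z$ has expected reduced cost at most $U$. A recurrent class disjoint from $Z$ would make this cost diverge. So the policy is proper, and its reduced cost is at most $U$. Finally,
$$U-W^+\le\tfrac14W^++\tfrac54\alpha\le\tfrac{13}{32}D<D/2.\qquad\square$$

**Theorem 2.** *Consider any stopping problem with a subsolution $L$, and let $\Delta=\|V-L\|$, which need not be known. Algorithm 1 uses at most*
$$49\,\bigl(2\lceil\log^+(\Delta/\eta)\rceil+1\bigr)$$
*policy evaluations. It returns a subsolution $L'\ge L$ and a proper stopping rule of cost at most $L'+\eta$. In particular, $L'\le V\le L'+\eta$.*

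*Proof.* By Lemma 1, $W^+$ is at most the error $V-L$ at the start of its round. So $D$ is doubled only while $D<\Delta$, which happens at most $\ell=\lceil\log^+(\Delta/\eta)\rceil$ times before the first round with $\max W\le D$. After any such round the error is at most $D/2$. The next round, at scale $D/2$, therefore passes the same test. At most $\ell$ further rounds are needed, and the last has $D/2\le\eta$. □

The theorem also applies to the linear complementarity problem for M-matrices.

**Corollary 1.** *Let $\Lambda$ be a nonsingular M-matrix, not necessarily symmetric, and let $0<\eta<1$. The solution of $x\ge0$, $\Lambda x+q\ge0$, $x^\top(\Lambda x+q)=0$ can be computed to componentwise error $\eta\|q\|\Lambda^{-1}\mathbf 1$ by solving $O(\log(2/\eta))$ M-matrix systems, none denser than $\Lambda$.*

*Proof.* Compute $v=\Lambda^{-1}\mathbf 1>0$. Put $P_{ij}=-\Lambda_{ij}v_j/(\Lambda_{ii}v_i)$ for $i\ne j$, $P_{ii}=0$, and $c(i)=q_i/(\Lambda_{ii}v_i)$. Row $i$ of $P$ sums to $1-1/(\Lambda_{ii}v_i)<1$. With $V(i)=-x_i/v_i$, the conditions become $V=\min\{0,c+PV\}$. The constant $-\|q\|$ is a subsolution with error at most $\|q\|$. Apply Theorem 2. □

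## Heuristic search and bounds

Algorithm 2, which we call *Focused Stopping Iteration*, replaces the backups of FVI by Algorithm 1. It takes a set $X_0$ of start states. The cases of interest are $X_0=\{s_0\}$ and $X_0=S$.

**Algorithm 2: Focused Stopping Iteration**

```
Input: SSP problem, start states X₀, consistent J₀, tolerance ε > 0
X ← X₀;   J ← J₀
for k = 1, 2, ...
    η_k ← ε / (8k(k+1))
    1. Compute μ(i), ν(i), ψ(i) for all i in X, adding non-goal
       successors under μ to X until X is closed under μ.
    2. If μ is proper from X₀ and J_μ − J ≤ ε on X₀, return μ.
    3. On X, replace J by the subsolution returned by
       Stop(P_μ, g_μ, ψ, TJ, η_k).
    4. For each i in X with ψ(i) ≤ J(i) + η_k, add the non-goal
       successors of ν(i) to X.
```

The following quantities are used only in the analysis. Let $R$ be the set of states reachable from $X_0$ by actions that the heuristic does not rule out, meaning those with $Q_{J_0}(i,a)\le J^*(i)+\epsilon$. Let
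$$\Delta=\max_{i\in R}\bigl(J^*(i)-J_0(i)\bigr).$$

The *regret* of an action is $\rho(i,a)=Q_{J^*}(i,a)-J^*(i)\ge0$. Fix $\gamma>0$, and call an action *good* if its regret is less than $\gamma$. A state with at least two good actions is a *close call*. Let $K_\gamma$ be the supremum of the expected number of visits to close calls, over all start states and all history-dependent policies that use only good actions.

Thus $K_\gamma=0$ exactly when the optimal policy is unique and has action gap at least $\gamma$. Action gaps have been used before to bound the loss of greedy policies (Farahmand 2011).

**Theorem 3.** *Suppose $J_0$ is consistent. Algorithm 2 keeps $J$ consistent and $X\subseteq R$. Any policy it returns is proper and $\epsilon$-optimal from $X_0$. Iteration $k$ uses $O(\log(2+k^2\Delta/\epsilon))$ policy evaluations.*

*For every $\gamma\ge\epsilon$ with $K=K_\gamma<\infty$, the algorithm halts within $(|R\setminus X_0|+1)(B+1)$ iterations, where*
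$$B=\begin{cases}\lceil\Delta/\gamma\rceil&\text{if }K=0,\\[4pt]
\bigl(\lceil2K\rceil+1\bigr)\Bigl(1+\bigl\lceil2\Delta/\gamma\bigr\rceil+\bigl\lceil\log^+\bigl(4(K+1)\Delta/\epsilon\bigr)\bigr\rceil\Bigr)&\text{otherwise.}\end{cases}$$

Call an iteration *quiet* if it adds no state to $X$. When $X_0=S$, every iteration is quiet. The proof uses two lemmas.

**Lemma 2.** *Suppose $J^*-J\le E$ on $X$. After $t\ge1$ consecutive quiet iterations, the error on $X$ is at most*
$$(E-\gamma)^++\min\{E,\gamma\}\,K_\gamma/t+\sigma,$$
*where $\sigma$ is the sum of their tolerances $\eta_k$.*

*Proof.* Put $f=(E-\gamma)^+$ and $d=\min\{E,\gamma\}$, so that $f+d=E$. Let $u_\ell(i)$ be the supremum probability of at least $\ell$ visits to close calls, starting from $i$ and using only good actions. A visit at time zero counts. Write $(P^au)(i)=\sum_jP_{ij}^au(j)$. For every good action $a$ at $i$,
$$(P^au_\ell)(i)\le u_\ell(i),\qquad\text{and}\qquad(P^au_\ell)(i)\le u_{\ell+1}(i)\ \text{ if $i$ is a close call.}\tag{4}$$

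Let $e_\ell$ be the error $J^*-J$ after $\ell$ of the iterations, and let $\sigma_\ell$ be the sum of their tolerances. Since $J$ never decreases, $0\le e_\ell\le E$ on $X$. We prove by induction that
$$e_\ell\le\sigma_\ell+f+d\,u_\ell\qquad\text{on }X.$$
This holds for $\ell=0$ because $u_0=1$. For the next iteration, define
$$F=\min\{E,\ \sigma_\ell+f+d\,u_{\ell+1}\}.$$
Note that $f\le F\le E$. We check that $J^*-F$ satisfies the hypotheses of (1).

*Continuation.* We need $F(i)\ge(P_\mu F)(i)-\rho(i,\mu(i))$. If $\mu(i)$ is not good, the right side is at most $E-\gamma\le f$. If $\mu(i)$ is good, the first inequality in (4) gives $(P_\mu F)(i)\le F(i)$.

*Stopping.* Let $i\in Z^*$. By Theorem 2, $\psi(i)=V(i)$ is within $\eta_k$ of the new value of $J(i)$. The iteration is quiet, so by steps 1 and 4, $X$ already contains the non-goal successors of both $\mu(i)$ and $\nu(i)$. For either of these two actions $a$, we have $Q_J(i,a)\le\psi(i)$, and hence
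$$J^*(i)-\psi(i)\le(P^ae_\ell)(i)-\rho(i,a).$$
If one of the two is not good, this gives $J^*(i)-\psi(i)\le E-\gamma\le F(i)$. If both are good, then $i$ is a close call. The induction hypothesis and the second inequality in (4) then give $(P^ae_\ell)(i)\le F(i)$.

By (1), $V\ge J^*-F$. The new $J$ is at least $V-\eta_k$, which completes the induction. Markov's inequality gives $u_t\le K_\gamma/t$. □

**Lemma 3.** *Suppose $K_\gamma<\infty$, the set $X$ is closed under the greedy policy $\mu$, and $J^*-J\le\delta<\gamma$ on $X$. Then $\mu$ uses only good actions on $X$, is proper there, and satisfies $J_\mu-J\le(K_\gamma+1)\delta$ on $X$.*

*Proof.* For $i\in X$ we have $Q_{J^*}(i,\mu(i))\le TJ(i)+\delta\le J^*(i)+\delta$. So $\mu(i)$ has regret at most $\delta$ and is good. If its regret is positive, then $i$ also has a different, optimal action, and so is a close call.

The average cost of a recurrent class equals its average regret. By (P), a recurrent class of $\mu$ in $X$ would therefore contain a close call, contradicting $K_\gamma<\infty$. So $\mu$ is proper on $X$. Then $J_\mu-J^*$ is its expected total regret, which is at most $K_\gamma\delta$. □

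*Proof of Theorem 3.* Consistency follows from Theorems 1 and 2, and it makes the test in step 2 sound. Every action whose successors are added to $X$ satisfies $Q_{J_0}(i,a)\le Q_J(i,a)\le J^*(i)+\eta_k$, so $X\subseteq R$. Each call to Algorithm 1 starts with error at most $\Delta$, which gives the number of evaluations.

We claim that $B$ consecutive quiet iterations leave error at most $\delta=\epsilon/(2(K+1))$ on $X$. Note that $\sum_{k>t}\eta_k=\epsilon/(8(t+1))$. If $K=0$, Lemma 2 applied to each iteration leaves error at most $\sum_k\eta_k=\delta/4$.

Otherwise, divide the iterations into blocks of length $t=\lceil2K\rceil+1$, and ignore the first block. The remaining tolerances sum to at most $\delta/4$. By Lemma 2, a block changes an error bound $E$ to
$$\phi(E)=E-\tfrac12\min\{E,\gamma\}$$
plus the tolerances of that block. The map $\phi$ is increasing and 1-Lipschitz, so the tolerances contribute at most $\delta/4$ in total. Starting from $\Delta$, at most $\lceil2\Delta/\gamma\rceil$ applications of $\phi$ reach a value at most $\min\{\gamma,\Delta\}$. A further $\lceil\log^+(2\Delta/\delta)\rceil$ applications reach a value at most $\delta/2$. This proves the claim.

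Since $\delta<\gamma$, Lemma 3 shows that the next iteration halts unless its step 1 enlarges $X$. So there are at most $B$ consecutive quiet iterations that do not halt. At most $|R\setminus X_0|$ iterations are not quiet, and the bound follows. □

**Corollary 2.** *Suppose $J_0$ is consistent, the optimal policy is unique with action gap at least $\gamma\ge\epsilon$, and $X_0=S$. Then Algorithm 2 halts after*
$$O\bigl((1+\Delta/\gamma)\log(2+\Delta/\epsilon)\bigr)$$
*policy evaluations. If $\epsilon<\gamma$, the returned policy is optimal.*

*Proof.* There are at most $\lceil\Delta/\gamma\rceil+1\le\Delta/\epsilon+2$ iterations. A policy that uses a suboptimal action loses at least $\gamma$ from the state where it does so. □

The evaluations need not be exact. The appendix proves the following by using nearly linear time solvers for directed Laplacian systems.

**Theorem 4.** *Assume that $J_0$ is consistent, $\gamma\ge\epsilon$, and $K_\gamma<\infty$. Let $m$ be the total number of actions and transitions of the states in $R$. Let $N$ be the largest expected number of steps under a policy that uses only good actions. A randomized version of Algorithm 2 always returns a policy that is proper and $\epsilon$-optimal from $X_0$. Its expected number of operations is at most*
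$$(|R\setminus X_0|+1)(B+1)\cdot m\cdot\log^{O(1)}\bigl(mN(2+\Delta/\epsilon)\bigr).$$
*It needs no knowledge of $\gamma$, $\Delta$, $K_\gamma$ or $N$.*

When $K_\gamma=0$, the number $N$ is the horizon of the optimal policy alone. Other policies may be much slower, or improper.

## Comparison of algorithms

Neither backups nor policy iteration have the guarantee of Corollary 2. Consider states $1,\dots,n$, states $1',\dots,n'$, and two further states $u$ and $v$.

- State $i$ can *advance* to $i-1$ at no cost, where state $0$ means $u$. It can also *leave* to $i'$ at cost $2-i/n$.
- State $i'$ moves to the goal at no cost.
- State $u$ moves to the goal with probability $p$ and to $v$ otherwise. State $v$ moves to $u$. Both moves are free.

Here $J^*=0$ and the action gap is 1. The heuristic
$$J_0(i)=-1-i/n,\qquad J_0(i')=-3,\qquad J_0(u)=J_0(v)=-1$$
is consistent, with $\Delta=3$. Take $\epsilon=1/2$ and $X_0=S$. Algorithm 2 halts within four iterations and a constant number of evaluations, for all $n$ and $p$.

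After any sequence of $b$ backups, $J(n)\le J(u)\le-(1-p)^b$. So value iteration and FVI need at least $1/(2p)$ backups to certify state $n$. The same holds for every other algorithm that raises its lower bound only by backups, in whatever order.

The greedy policy for $J_0$ leaves at every state. Started from this policy, policy iteration switches state $i$ only after it has switched state $i-1$. It therefore needs $n$ evaluations.

The term $\Delta/\gamma$ is tight for Algorithm 2. Take a long path in which each state has two actions leading to the next state, of costs $0$ and $\gamma$, and let $J_0=-\Delta$. More than $k$ steps from the goal, $k$ updates raise $J$ by at most $k\gamma$. If both actions have cost 0, an update is just a value iteration step, so close calls cannot be ignored either.

## Conclusion

We have shown that the best lower bound available from a greedy traversal is an optimal stopping value. Computing it takes only logarithmically many policy evaluations, on any chain and for costs of either sign. With a consistent heuristic, the number of iterations of the resulting algorithm is governed by the accuracy of the heuristic and the closeness of the decisions, rather than by the number of steps to the goal.

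This is not a nearly linear time algorithm for all SSP problems. The ratio $\Delta/\gamma$ can exceed the horizon, and so can the bound for close calls. Search from a single start state pays a further factor for the growth of $X$. We have not tested the algorithm experimentally, and we do not know whether the guarantees extend to heuristics that are admissible but not consistent.

## Appendix

We use the following consequence of Theorem 2 of Ahmadinejad et al. (2019), with the solver of Cohen et al. (2018) as its subroutine.

> Let $P'\ge0$ have row sums at most $1-\kappa$, and let $m$ bound its dimension and its number of nonzero entries. For $0<\xi<1$, a vector $x$ with $\|x-(I-P')^{-1}b\|\le\xi\|b\|$ can be found in $m\log^{O(1)}(2m/(\kappa\xi))$ expected operations.

The published guarantee is probabilistic and concerns the residual. We obtain the stated form by repeating the solver until the residual has norm at most $\kappa\xi\|b\|$.

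**Lemma 4.** *If $P$ has row sums at most $1-\kappa$ and size $m$, then each round of Algorithm 1 can be carried out in $m\log^{O(1)}(2m/\kappa)$ expected operations, with the guarantees of Lemma 1 and Theorem 2.*

For example, consider a stopping problem with discount factor $1-\kappa$ and all costs in $[-1,1]$. The constant $-1/\kappa$ is a subsolution. So the problem is solved to error $\eta<1$ in $m\log^{O(1)}(2m/(\kappa\eta))$ expected operations.

*Proof.* Let $\xi=\kappa/1152$. Compute $W_0$ to error $\xi M$ and clip it to $[0,M]$. Compute each $p_t$ to error $\xi$, clip it to $[0,1]$, and keep it equal to 1 on $Z_t$. Choose the sets $Z_t$ from the computed vectors, and call the result $\hat W$. The proof of Lemma 1 shows that the sets are nested and that $\hat W$ satisfies (2).

Let $W$ be the vector obtained by exact solves with the same sets. It satisfies (3), and $\|W-\hat W\|\le\zeta=2\xi M$. Put $Y=\hat W-2\zeta/\kappa$, and use $Y$ for the update of $L$ and for the test that follows it.

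Since $\hat W\le\beta(r+P\hat W)+2\zeta$, the bound on row sums gives $Y\le\beta(r+PY)$. Also $Y\le s$. As in Lemma 1, $Y^+$ is a subsolution.

Let $\theta=3\zeta/\kappa=D/32$. Then $Y\le W\le Y+\theta$, and $W>s-\alpha-\theta$ on $Z$. If $\max Y\le D$, then $W\le M/5$. The argument of Lemma 1 then bounds the reduced cost of stopping on $Z$ by $U=\frac54(W+\alpha+\theta)$, and
$$U-Y^+\le\tfrac14D+\tfrac54(\alpha+2\theta)=\tfrac{31}{64}D<D/2.\qquad\square$$

*Proof of Theorem 4.* By the argument of Lemma 3, every stationary policy that uses only good actions is proper. So the maximal expected number of steps $N(i)$ from $i$ under good actions is finite, and $N(i)\ge1+\sum_jP_{ij}^aN(j)$ for every good $a$. Suppose first that we know a number $H\ge N\max\{1,\Delta/\epsilon\}$. In iteration $k$, put $\kappa=\eta_k/(\epsilon H)\le1/(16H)$.

*The update.* In step 3, use Lemma 4 on the stopping problem
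$$\bigl((1-\kappa)P_\mu,\ \ g_\mu+\kappa P_\mu J,\ \ \psi\bigr).$$
The vector $TJ$ is a subsolution of this problem. Any of its subsolutions that is at least $J$ is also a subsolution of the original stopping problem. So consistency is preserved.

In the proof of Lemma 2, now take
$$F(i)=\min\{E,\ \sigma_\ell+f+d\,u_{\ell+1}(i)+\kappa EN(i)\}.$$
The continuation condition becomes
$$F(i)\ge\bigl(P_\mu((1-\kappa)F+\kappa e_\ell)\bigr)(i)-\rho(i,\mu(i)).$$
If $\mu(i)$ is not good, the right side is at most $E-\gamma$. If it is good, the right side is at most $\min\{E,(P_\mu F)(i)+\kappa E\}$. This is at most $F(i)$, by (4) and the inequality for $N(i)$. The stopping condition is checked as before.

We may take $E\le\Delta$, so $\kappa EN\le\eta_k$. Hence Lemma 2 holds with $2\sigma$ in place of $\sigma$. In the proof of Theorem 3 the tolerances now contribute at most $\delta/2$, and the claim there still holds.

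*The test.* In step 2 we use a steps-to-go certificate like that of Hansen and Abdoulahi (2016). Let $r=TJ-J$ on $X$. Compute $x$ and $y$, which approximate $(I-(1-\kappa)P_\mu)^{-1}$ applied to $\mathbf 1$ and to $r$, with errors at most $\kappa$ and $\kappa\|r\|$. If $x\ge0$ and $x-P_\mu x\ge1/2$, then $\mu$ is proper on $X$ and $N_\mu\le2x$. In that case
$$J_\mu-J\ \le\ y+2x\,\|r+P_\mu y-y\|.\tag{5}$$
Accept if these conditions hold and the right side of (5) is at most $\epsilon$ on $X_0$. This test is sound for any $H\ge1$.

When the proof of Theorem 3 applies Lemma 3, we have $N_\mu\le N$ and $0\le r\le J_\mu-J\le\epsilon/2$ on $X$. Then
$$1-\kappa\le x\le N+\kappa,\qquad x-P_\mu x\ge1-\kappa N-2\kappa\ge\tfrac12,$$
$$y\le(1+\kappa)\epsilon/2,\qquad\|r+P_\mu y-y\|\le3\kappa\epsilon/2.$$
Since $\kappa N\le1/16$, the right side of (5) is less than $\epsilon$. So the iteration bound of Theorem 3 holds.

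*The cost.* Since $K_\gamma\le N$, the number of iterations is polynomial in $m$, $N$ and $2+\Delta/\epsilon$. Each iteration therefore costs $m\log^{O(1)}(mH(2+\Delta/\epsilon))$ expected operations.

To remove the knowledge of $H$, interleave copies of the algorithm with $H=2^{2^j}$ for $j=1,2,\dots$, giving copy $j$ a share $1/(j(j+1))$ of the time. Every copy is sound. The first large enough value of $H$ is at most the larger of 4 and the square of the required value. This changes only the polylogarithmic factor. □
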